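# One Constant and Two Coins: An Elementary Proof of the Likelihood Guarantee for Generalized Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of an ensemble can be merged by taking their generalized mean of order $r$ and normalizing it. Razafindralambo et al. (2026) showed that the resulting log-likelihood is guaranteed to reach the average individual log-likelihood exactly when $r\in[0,1]$. We give a simpler, self-contained proof of both directions. Inside the interval, the guarantee is a one-line computation, because a suitable average of likelihood ratios does not depend on the data point. Outside it, two coins with heads probabilities $\varepsilon$ and $\varepsilon^2$ give a counterexample for every order, including $\pm\infty$. Neither argument invokes Jensen's inequality or the power mean inequality, and the counterexample transfers to every nontrivial data space.

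## 1 Introduction

An ensemble of probabilistic models returns several densities, whereas a prediction requires only one. The usual ways to merge them are the mixture (Stone, 1961), which is an arithmetic mean, and the logarithmic pool (Genest and Zidek, 1986), which is a normalized geometric mean. These are the orders $r=1$ and $r=0$ in the family of generalized means, which runs from the minimum to the maximum.

Razafindralambo et al. (2026) asked which orders have a "wisdom of crowds" property: at every data point, the aggregate should score at least as well in log-likelihood as the members do on average. Their answer is the interval $[0,1]$. They derive sufficiency (their Theorem 3.1) from Jensen's inequality and the power mean inequality. For necessity (their Theorem 3.2), they analyze a pair of Gaussians and add separate discrete examples for $r=\pm\infty$.

In this work, we prove both theorems directly from the definitions.

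- In Section 3.1, we prove the guarantee for all $r\in[0,1]$ with one chain of inequalities. Its only analytic input is the monotonicity of $s^{r-1}$ in $r$.
- In Section 3.2, we refute the guarantee for all $r\notin[0,1]$ with one family of two-outcome examples. The main estimate is to discard one term of a sum.
- In Section 4, we compare the proofs and explain why quoting the power mean inequality amounts to quoting the guarantee itself.

## 2 Background and notations

Let $\mathcal X$ be a data space with reference measure $\mathrm dx$. A *positive density* is a measurable function $p:\mathcal X\to(0,\infty)$ with integral one.

### 2.1 Generalized means of densities

For $a_1,\dots,a_k>0$ and real $r\neq0$, set
$$
M_r(a_1,\dots,a_k)=\Big(\frac1k\sum_{i=1}^k a_i^r\Big)^{1/r}.
$$
We write $M_0$, $M_{-\infty}$ and $M_{+\infty}$ for the geometric mean, the minimum and the maximum. Two properties can be read off these formulas: $M_r$ lies between its smallest and largest arguments, and multiplying all arguments by $\lambda>0$ multiplies $M_r$ by $\lambda$.

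**Definition 2.1 (Aggregate of order $r$).** Given positive densities $p^{(1)},\dots,p^{(k)}$ and $r\in[-\infty,+\infty]$, their aggregate is
$$
q(x)=\frac{M_r\big(p^{(1)}(x),\dots,p^{(k)}(x)\big)}{Z},
\qquad
Z=\int_{\mathcal X}M_r\big(p^{(1)}(y),\dots,p^{(k)}(y)\big)\,\mathrm dy .
$$

The integrand is positive and at most $\sum_i p^{(i)}$. Hence $0<Z\le k$, as in Proposition 3.1 of Razafindralambo et al. (2026), and $q$ is a positive density. They denote it by $\mathring p_{k,r}$.

### 2.2 Related work

Both theorems below are due to Razafindralambo et al. (2026), and we know of no other proof of the full characterization. We also take from them the idea of looking for failure where the models disagree when $r<0$, and where they agree when $r>1$. The aggregation rule itself is older (Cooke, 1991; Evans and Guo, 2022).

The identity behind Section 3.1 is known in other forms. For $r=0$, it says that the gain of the logarithmic pool is the same for all outcomes, a fact that Neyman and Roughgarden (2021) establish for a broad class of proper scoring rules and their associated pools. For other orders, it is the first-order condition for minimizing an average $\alpha$-divergence (Amari, 2007; Koliander et al., 2022; Chan et al., 2026, Appendix F.3). We verify it directly.

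The scalar tools are classical. The function $\ell_r$ below is the transform of Box and Cox (1964), and the upper bound in (2) is Bernoulli's inequality. Dividing by a mean and then applying a tangent-line bound is the device of Pólya's proof of the AM–GM inequality (see Steele, 2004, Chapter 2). Short proofs of the power mean inequality in the same spirit are also known (e.g., Witkowski, 2004). Our contributions are the application of this device to the normalized aggregate and the two-coin counterexample.

## 3 Elementary proofs of the likelihood guarantees

We first treat the orders inside $[0,1]$, then all the others. The two proofs are independent and use no cited result.

### 3.1 Why is every order in $[0,1]$ reliable?

**Theorem 3.1 (Guarantee inside the interval).** *Let $k\ge1$, let $p^{(1)},\dots,p^{(k)}$ be positive densities, and let $0\le r\le1$. For every $x\in\mathcal X$,*
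$$
\log q(x)\ \ge\ \frac1k\sum_{i=1}^k\log p^{(i)}(x). \tag{1}
$$

*Proof.* For $t>0$, let $\ell_r(t)=\int_1^t s^{r-1}\,\mathrm ds$. This equals $(t^r-1)/r$, or $\log t$ if $r=0$. We have $s^{-1}\le s^{r-1}\le1$ for $s\ge1$, and the reverse for $s\le1$. Integrating from $1$ to $t$ gives
$$
\log t\le\ell_r(t)\le t-1. \tag{2}
$$
By the definition of $q$, the ratios $p^{(i)}(x)/q(x)$ have generalized mean $Z$ at every point. In other words,
$$
C:=\frac1k\sum_{i=1}^k\ell_r\Big(\frac{p^{(i)}(x)}{q(x)}\Big)=\ell_r(Z)
$$
does not depend on $x$. A constant equals its own average under $q$, so (2) yields
$$
\frac1k\sum_{i=1}^k\log\frac{p^{(i)}(x)}{q(x)}
\ \le\ C\ =\ \int_{\mathcal X} C\,q(y)\,\mathrm dy
\ \le\ \frac1k\sum_{i=1}^k\int_{\mathcal X}\big(p^{(i)}(y)-q(y)\big)\,\mathrm dy\ =\ 0. \qquad\blacksquare
$$

Each endpoint of the interval is used once in the last line. The first inequality needs $r\ge0$, and the second needs $r\le1$.

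### 3.2 Why does every other order fail?

Call $\mathcal X$ *nontrivial* if it carries two positive densities that are not equal almost everywhere. This only excludes spaces on which all models define the same distribution. In particular, $\mathbb R^d$ and every finite set of at least two labels are nontrivial.

**Theorem 3.2 (Failure outside the interval).** *Let $r\in[-\infty,+\infty]\setminus[0,1]$ and let $\mathcal X$ be nontrivial. There are positive densities $p^{(1)}\ne p^{(2)}$ such that*
$$
\log q(x)\ <\ \tfrac12\big(\log p^{(1)}(x)+\log p^{(2)}(x)\big) \tag{3}
$$
*for all $x$ in a set of positive measure.*

*Proof.* Start with $\mathcal X=\{\mathsf H,\mathsf T\}$ under the counting measure. For $0<\varepsilon\le\frac12$, consider the coins
$$
p^{(1)}=(\varepsilon,\ 1-\varepsilon),\qquad p^{(2)}=(\varepsilon^2,\ 1-\varepsilon^2).
$$
Their aggregate is $q=(u,v)/(u+v)$, where
$$
u=M_r(\varepsilon,\varepsilon^2),\qquad v=M_r(1-\varepsilon,1-\varepsilon^2)\in[\tfrac12,1].
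$$
Put $c=2^{-1/r}$, with $c=1$ for $r=\pm\infty$. Discarding one term in $u^r=\frac12(\varepsilon^r+\varepsilon^{2r})$ gives
$$
u\le c\,\varepsilon^2\quad\text{if } r<0,\qquad\qquad u\ge c\,\varepsilon\quad\text{if } r>0.
$$
For $r=\pm\infty$, these bounds are equalities by definition.

**Heads fails when $r<0$.** As soon as $2c\sqrt\varepsilon<1$,
$$
q(\mathsf H)\le\frac uv\le2c\,\varepsilon^2<\varepsilon^{3/2}=\sqrt{p^{(1)}(\mathsf H)\,p^{(2)}(\mathsf H)} .
$$

**Tails fails when $r>1$.** Here $c>\frac12$ and $1/q(\mathsf T)=1+u/v\ge1+c\varepsilon$. Therefore
$$
\frac{p^{(1)}(\mathsf T)\,p^{(2)}(\mathsf T)}{q(\mathsf T)^2}
\ \ge\ (1-\varepsilon)(1-\varepsilon^2)(1+c\varepsilon)^2
\ =\ 1+(2c-1)\varepsilon+O(\varepsilon^2),
$$
which exceeds $1$ for small $\varepsilon$.

**The coins fit in any nontrivial space.** Take positive densities $f,\tilde f$ that are not equal almost everywhere. They have the same integral, so $A=\{f>\tilde f\}$ and its complement both have positive measure. Rescale $f$ separately on these two sets to get $g>0$ with integral one on each. For $i=1,2$, let $p^{(i)}$ equal $\varepsilon^i g$ on $A$ and $(1-\varepsilon^i)g$ off $A$.

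The aggregate is then $ug/(u+v)$ on $A$ and $vg/(u+v)$ off $A$. The factor $g$ cancels in (3). Thus (3) holds throughout $A$ when $r<0$, and throughout its complement when $r>1$. $\blacksquare$

The two models differ by a factor $1/\varepsilon$ on heads and by a factor $1+\varepsilon$ on tails. One pair of coins therefore contains both a point of strong disagreement and a point of near-consensus.

**A numerical example.** Take $\varepsilon=\frac14$. The minimum rule gives $q(\mathsf H)=\frac1{13}$, below the geometric mean $\frac18$. The maximum rule gives $q(\mathsf T)=\frac{15}{19}\approx0.789$, below the geometric mean $\sqrt{45}/8\approx0.839$.

## 4 Comparison with the original proof

The proofs are now complete. This section only discusses their ingredients.

### 4.1 What has been removed?

| Orders | Razafindralambo et al. (2026) | This paper |
|---|---|---|
| $0\le r\le1$ | Power mean inequality to bound $Z$, then Jensen's inequality, with $r=0$ treated separately | One chain based on (2) |
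| $-\infty<r<0$ | Asymptotics for Gaussians moving apart | The coins, at heads |
| $1<r<\infty$ | Strict power mean inequality, integrated over $\mathbb R$ | The coins, at tails |
| $r=\pm\infty$ | Two further examples, with two and three labels | Covered by the same lines |

The original proof of Theorem 3.1 is already short once its two named inequalities are granted. The gain there is that the proof stays short with nothing granted.

The larger gain is in Theorem 3.2. For the coins, the normalization constant is just $u+v$. For the Gaussians with $r<0$, it tends to zero and requires an additional estimate, which the original argument omits (see Appendix A).

### 4.2 Why not quote the power mean inequality?

The bounds $M_0\le M_r\le M_1$ give (1) immediately: the upper bound shows that $Z\le1$, and then $q\ge M_r\ge M_0$. However, these bounds are the whole content of the theorem, as the following converse shows.

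**Proposition 4.1 (The guarantee contains the mean inequalities).** *Fix $k$ and $r$. If (1) holds at both outcomes for all positive densities on $\{\mathsf H,\mathsf T\}$, then $M_0(a)\le M_r(a)\le M_1(a)$ for every $a\in(0,\infty)^k$.*

*Proof.* Take $p^{(i)}=(\varepsilon a_i,1-\varepsilon a_i)$ and let $\varepsilon\to0$. Then $Z\to1$, so $q(\mathsf H)/\varepsilon\to M_r(a)$. At the two outcomes, (1) reads
$$
q(\mathsf H)\ge\varepsilon M_0(a),
\qquad
\log\big(1-q(\mathsf H)\big)\ge\frac1k\sum_{i=1}^k\log(1-\varepsilon a_i).
$$
Dividing by $\varepsilon$ and passing to the limit gives $M_r(a)\ge M_0(a)$ and $-M_r(a)\ge-M_1(a)$. $\blacksquare$

Any self-contained proof of Theorem 3.1 thus also yields the AM–GM inequality for $k$ numbers. In ours, that work is done by (2).

## 5 Conclusion

We gave an elementary proof that $[0,1]$ is exactly the range of orders for which normalized generalized means always reach the average individual log-likelihood. Sufficiency comes from averaging a constant, and necessity from two biased coins. The coins also show that the range is the same on every nontrivial data space, so restricting attention to binary classification makes no additional order safe.

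## Appendix A. Normalization in the Gaussian example

This appendix supplies the estimate mentioned in Section 4.1. Our proofs do not use it.

For $r<0$, Razafindralambo et al. (2026, Appendix C.1) take $p^{(1)}=\mathcal N(-m,1)$ and $p^{(2)}=\mathcal N(m,1)$. They show that, as $m\to\infty$,
$$
\Delta_m:=\log M_r\big(p^{(1)}(m),p^{(2)}(m)\big)-\tfrac12\big(\log p^{(1)}(m)+\log p^{(2)}(m)\big)\sim-m^2,
$$
and they conclude from $\Delta_m<0$. Inequality (3), however, requires $\Delta_m<\log Z$, and $Z\to0$ as $m\to\infty$.

Their example is nevertheless valid. With $\Phi$ the standard normal distribution function,
$$
Z\ge\int_{\mathbb R}\min\big(p^{(1)}(y),p^{(2)}(y)\big)\,\mathrm dy=2\Phi(-m).
$$
The Gaussian tail estimate $\log\Phi(-m)\sim-m^2/2$ then gives $\Delta_m-\log Z\le-m^2/2+o(m^2)$, which is negative for large $m$.
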